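\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\HH}{\mathbf H}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Batch Normalization Conditions Deep Pooled Convolutional Networks Better Than Every Kronecker-Factored Preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Batch normalization (BN) is often explained as a preconditioner. That explanation treats the batch statistics as constants and examines the Hessian of one neuron at a time. We remove both restrictions. For a ReLU convolutional network of any fixed depth, with $n$ channels, $r\times s$ pixels, global average pooling and $m$ outputs, we determine up to constants the condition number of the full Hessian at a zero-loss minimizer. The best diagonal preconditioner gives $rs\,n^2/m$. The best Kronecker-factored layerwise preconditioner gives $rs\,n/m$, and Batch Normalization Preconditioning (BNP) attains this order. BN, with gradients passed through its statistics, gives $n/m$. The forward half of BN is therefore worth a factor equal to the number of channels, and the backward half a factor equal to the number of pixels. The results hold for images with short-range dependence, for arbitrary bounded hidden weights after a Gaussian perturbation, and for training sets of minimal size up to logarithms. They rest on a sharp lower bound for the smallest nonzero Hessian eigenvalue of a deep ReLU network.
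\end{abstract}

\noindent\textbf{Keywords:} Batch normalization, Preconditioning, Convolutional neural networks, Hessian condition number, Smoothed analysis

\section{Introduction}

Batch normalization \citep{ioffe} does two things. In the forward pass it centers and scales each hidden channel. In the backward pass it differentiates through the means and variances that it used. \citet{lange} showed that the first operation is a change of parameters, and implemented it on the unnormalized network as the preconditioner BNP. They also gave a local convergence theorem for ReLU networks, with a rate determined by the ratio $\kappa^*$ of the largest to the smallest nonzero eigenvalue of the Hessian.

Three questions remain. First, their convergence theorem concerns the full Hessian and assumes that its only null vectors come from rescaling neurons. Their conditioning bounds concern one factor of the diagonal block of one neuron. It is not known from these bounds how much BNP changes the quantity that governs convergence. Second, one would like to know whether a more elaborate preconditioner does better. Third, they regard the benefit of differentiating through the statistics as lying outside their Hessian theory.

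We answer all three questions for deep convolutional networks with global average pooling, in the model of Section~\ref{sec:model}. The orders of $\kappa^*$ are as follows.
\begin{center}
\begin{tabular}{|l|c|}
\hline
Method & Order of $\kappa^*$\\ \hline
Best diagonal preconditioner & $rs\,n^2/m$\\
Best Kronecker-factored layerwise preconditioner & $rs\,n/m$\\
BNP & $rs\,n/m$\\
BN, with gradients through the statistics & $n/m$\\
BNP with centered residuals & $n/m$\\ \hline
\end{tabular}
\end{center}
The contributions are these.
\begin{itemize}
\item We prove the null space hypothesis of \citet{lange} and find the order of the smallest nonzero eigenvalue. The analysis includes all couplings between neurons, layers and overlapping patches.
\item We show that BNP gains a factor $n$ over every diagonal preconditioner. It is optimal, up to a constant, in a class that contains layerwise whitening, K-FAC and Shampoo.
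\item We show that BN gains a further factor $rs$ over that whole class. When $m$ is proportional to $n$, its condition number is bounded independently of the width and the image size.
\item We show that BNP recovers this factor, without a change of architecture, if the residuals are centered before back-propagation.
\end{itemize}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^t}=(\E\|X\|^t)^{1/t}$. For a random vector, $\Var Y=\E\|Y-\E Y\|^2$. Division of vectors is entrywise. For a positive semidefinite matrix, $\lambda^*_{\min}$ is the smallest nonzero eigenvalue and $\kappa^*=\lambda_{\max}/\lambda^*_{\min}$. The relation $u\asymp v$ means $cv\le u\le Cv$, where the positive constants $c,C$ depend only on the parameters $L,k,B,\tau$ introduced below.

Section~\ref{sec:related} defines the networks and reviews earlier work. Section~\ref{sec:main} states the main theorems, and Section~\ref{sec:small} develops the eigenvalue bound behind them. All proofs are in Appendix~A.

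\section{Batch Normalization and Related Work}\label{sec:related}

Pixels are indexed by the torus $\Lambda=\mathbb Z_r\times\mathbb Z_s$, so padding is circular, and $|p|$ is the maximum-norm distance from $p$ to $0$. Let $k\le\min\{r,s\}$ be odd and let $K$ be the $k\times k$ window centered at $0$. The patch of a feature map $h:\Lambda\to\R^n$ at $p$ is $h[p]=(h(p+o))_{o\in K}\in\R^{k^2n}$. The \emph{vanilla network} has $h^{(0)}=x$ and, for $1\le\ell\le L$,
\begin{equation}\label{eq:vanilla}
\begin{gathered}
a^{(\ell)}(p)=\widehat W^{(\ell)}h^{(\ell-1)}[p]+\widehat b^{(\ell)},\qquad h^{(\ell)}=\max\{a^{(\ell)},0\},\\
\bar h=\frac1{rs}\sum_{p}h^{(L)}(p),\qquad f=\widehat W^{(L+1)}\bar h+\widehat b^{(L+1)}\in\R^m .
\end{gathered}
\end{equation}
Every feature map has $n$ channels. The case $r=s=k=1$ is a fully connected network.

We use post-activation BN, as do \citet{lange}. Let $\mu^{(\ell)},\sigma^{(\ell)}$ be the channelwise mean and standard deviation of $h^{(\ell)}$ over images and pixels, and let $\bar\mu,\bar\sigma$ be those of $\bar h$ over images. The input will be standardized, so we set $\mu^{(0)}=0$ and $\sigma^{(0)}=1$. The \emph{BN network} is
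\begin{equation}\label{eq:bn}
g^{(\ell)}=\frac{h^{(\ell)}-\mu^{(\ell)}}{\sigma^{(\ell)}},\quad
a^{(\ell)}(p)=W^{(\ell)}g^{(\ell-1)}[p]+b^{(\ell)},\quad
\bar g=\frac{\bar h-\bar\mu}{\bar\sigma},\quad f=A\bar g+b^{(L+1)},
\end{equation}
with $A=W^{(L+1)}$. It equals the vanilla network whose parameters in each layer are
\begin{equation}\label{eq:convert}
\widehat W=W\diag(1/\sigma),\qquad \widehat b=b-W(\mu/\sigma).
\end{equation}
Here $\mu,\sigma$ are the statistics of that layer's input, repeated $k^2$ times when they act on a patch. BN differentiates \eqref{eq:bn} with $\mu,\sigma$ as functions of the parameters. BNP uses \eqref{eq:convert} as a linear change of variables, with $\mu,\sigma$ frozen.

That uncentered inputs create a large Hessian eigenvalue goes back to \citet{lecun}, and \citet{schraudolph} proposed centering error signals as well as activations. The preconditioning analyses of \citet{lange} and \citet{ye} do not pass gradients through the statistics. \citet{santurkar} bound the smoothness of the loss under a single BN layer, and \citet{dai} study normalization in linear convolutional networks with one channel.

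The closest earlier work on the mechanism is by \citet{karakida}. For random fully connected networks, they identify the mean gradients of the outputs as the leading eigenvectors of the Fisher matrix. They show that subtracting the output mean lowers the largest eigenvalue from order $n$ to $O(\sqrt n)$, given order $n$ samples and a gradient independence assumption. We use the same mean gradients. They do not bound the smallest nonzero eigenvalue, treat pooling, or compare with other preconditioners.

Bounds on the lower end of the spectrum are known in more restricted settings. \citet{zhao} bound the Gauss--Newton condition number of deep linear networks and of two-layer leaky ReLU networks. Local strong convexity at a teacher network is known for one hidden layer, either fully connected \citep{safran} or convolutional with disjoint patches \citep{zhong}. For deep fully connected ReLU networks, \citet{grillo} exhibit open sets of identifiable parameters, which determines the maximal rank but not the conditioning. Tangent kernel bounds such as those of \citet{bombari} require fewer samples than parameters, a regime in which the null space is much larger than the space of rescalings. We know of no earlier result that gives the order of $\kappa^*$ for a deep ReLU convolutional network, or that separates BN from a whole class of preconditioners.

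\section{Conditioning of the Full Hessian}\label{sec:main}

\subsection{Data and Minimizer}\label{sec:model}

Fix $L\ge2$, the kernel size $k$, and constants $B\ge1$ and $\tau>0$.

\begin{assumption}\label{as:data}
The image is $x(p)=\Phi(\zeta[p])$, where the $\zeta(p)$ are independent standard Gaussian vectors of any common dimension and $\Phi$ is $B$-Lipschitz. The entries of $x$ have mean $0$ and variance $1$, and $\Cov(x)\succeq B^{-1}I$.
\end{assumption}

This allows non-Gaussian images with correlations between channels and between nearby pixels.

The weights at a minimizer need not resemble an initialization. We therefore allow them to be arbitrary up to a perturbation, as in the smoothed analysis of condition numbers \citep{sankar}.

\begin{assumption}\label{as:weights}
The labels are $y=f(x)$ for a network \eqref{eq:bn} with population statistics and with the following parameters. For $\ell\le L$,
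\[
W^{(\ell)}=M^{(\ell)}+\tau n^{-1/2}Z^{(\ell)},
\]
where $M^{(\ell)}$ is any fixed matrix with $\|M^{(\ell)}\|\le B$ and all entries of the $Z^{(\ell)}$ are independent $N(0,1)$. The hidden biases are independent of the $Z^{(\ell)}$, lie in $[-B,B]$, and have a joint density. The output layer is fixed, with $1\le m\le n$, $\|A\|\le B$, and $B^{-1}m/n\le\|A_{\cdot j}\|^2\le Bm/n$ for every column $j$.
\end{assumption}

Let $\theta^*$ be the corresponding vanilla parameter. It minimizes $\mathcal L=\frac12\E\|f-y\|^2$. The density assumption serves only to ensure that, almost surely, no pre-activation has an atom at zero. Then $\theta\mapsto f$ is differentiable in $L^2$ at $\theta^*$. Writing $\dot f$ for the derivative in a given direction, the second-order term of $\mathcal L$ is $\frac12\E\|\dot f\|^2$.

We consider three Hessians at this minimizer. The matrix $\HH$ is that of $\mathcal L$ in the vanilla parameters. The matrix $\HH_{\rm BN}$ is that of $\mathcal L$ in the BN parameters, with the statistics differentiated. The matrix $\HH_c$ is that of the \emph{centered loss} $\mathcal L_c=\frac12\Var(f-y)$ in the vanilla parameters.

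\subsection{Preconditioned Gradient Descent}

For invertible $P$, the iteration $\theta\leftarrow\theta-\alpha PP^T\nabla\mathcal L(\theta)$ is gradient descent with Hessian $P^T\HH P$. With the best constant $\alpha$, its linearization contracts the error transverse to the null space by $(\kappa^*-1)/(\kappa^*+1)$ per step, where $\kappa^*=\kappa^*(P^T\HH P)$. See \citet[Theorem~1]{lange} for the nonlinear iteration. We compare the following choices.

\emph{Diagonal} $P$ covers every assignment of learning rates to individual parameters. Since rescaling neurons is a diagonal map, it also covers plain gradient descent at every rescaling of $\theta^*$.

\emph{Kronecker-factored} $P$ is block diagonal over layers. Each block maps a matrix $X$ to the increment $Q_1XQ_2^T$ of $[\widehat b,\widehat W]$, for arbitrary invertible $Q_1,Q_2$. We also allow $Q_1XQ_2^T$ to be the increment of $\widehat W$ alone, with a separate arbitrary block for $\widehat b$. The preconditioners of layerwise whitening \citep{desjardins}, block-diagonal K-FAC with factored damping \citep{grosse}, and Shampoo \citep{gupta} have this form.

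\emph{BNP} is the Kronecker-factored map $P_q$ given by \eqref{eq:convert}, divided by a scalar $q$ in the convolution layers. We omit the small regularizing constants in the variances. For large batches, \citet{lange} recommend $q^2=\sqrt{rs}$.

\subsection{Main Results}

Multiply the incoming weights and bias of a hidden channel by a positive number, and divide its outgoing weights by the same number. This leaves $f$ unchanged. Let $\mathcal T$ be the span of the $Ln$ tangent directions of these rescalings.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:data} and~\ref{as:weights}, the following hold with probability at least $1-C/n$. The constants do not depend on $n,m,r,s$, and $n\ge n_0(L,k,B,\tau)$.
\begin{enumerate}
\item[(a)] The null space of $\HH$ is $\mathcal T$.
\item[(b)] The infimum of $\kappa^*(P^T\HH P)$ over diagonal $P$ is $\asymp rs\,n^2/m$.
\item[(c)] The infimum of $\kappa^*(P^T\HH P)$ over Kronecker-factored $P$ is $\asymp rs\,n/m$. Moreover, $\kappa^*(P_q^T\HH P_q)\asymp rs\,n/m$ whenever $1\le q^2\le rs$.
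\item[(d)] $\lambda_{\max}(\HH_{\rm BN})\asymp1$ and $\lambda^*_{\min}(\HH_{\rm BN})\asymp m/n$. In particular, $\kappa^*(\HH_{\rm BN})\asymp n/m$.
\item[(e)] $\kappa^*(P_1^T\HH_cP_1)\asymp n/m$.
\end{enumerate}
\end{theorem}

The infima in (b) and (c) allow $P$ to be chosen with full knowledge of $\HH$. The same picture holds for a finite training set.

\begin{theorem}\label{thm:sample}
Draw $N\ge(n^2/m)\log^3n$ independent images, labeled as in Assumption~\ref{as:weights}. Replace the expectations in the losses, and in the statistics used by BN and BNP, by training set averages. Then (a)--(e) hold with probability tending to $1$ as $n\to\infty$, uniformly in $m,r,s,N$.
\end{theorem}

The empirical Hessian has rank at most $Nm$, so (a) requires $N\ge cn^2/m$. Thus the sample size is optimal up to the logarithmic factor. The empirical losses are almost surely smooth near the minimizer.

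\subsection{Relation Between BN and BNP}

The factor $rs$ comes from the decomposition
\begin{equation}\label{eq:split}
\E\|\dot f\|^2=\Var\dot f+\|\E\dot f\|^2 .
\end{equation}
Pooling divides the variance of a feature by about $rs$ and leaves its mean unchanged. For the convolution weights, the second term of \eqref{eq:split} is thus amplified by $rs$ relative to the first. This term has rank at most $m$, but its directions do not have a product structure. The proof of (c) shows that no pair of Kronecker factors can suppress them without creating equally small eigenvalues elsewhere. In particular, no choice of layer scalings removes the factor $rs$ from BNP.

In the BN network, $\E f=b^{(L+1)}$ identically. Differentiating through the statistics therefore removes the second term for every other parameter. In a fully connected network $rs=1$, and this changes $\kappa^*$ by at most a constant factor.

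Part (e) obtains the same effect on the vanilla network. The gradient of $\mathcal L_c$ is computed by subtracting the mean residual before back-propagation. The output bias does not enter $\mathcal L_c$ and can be fitted afterwards. If $e,e'$ are the residuals on two independent images, then $\mathcal L_c=\frac14\E\|e-e'\|^2$, so two images give an unbiased gradient.

Trainable BN parameters $\gamma,\beta$ do not change (d). At $\gamma=1$, $\beta=0$, the Jacobian $J$ of $(W,b,\gamma,\beta)\mapsto(W\diag(\gamma),b+W\beta)$ satisfies $I\preceq JJ^T\preceq CI$, because the weight matrices have bounded norm.

\section{The Smallest Nonzero Eigenvalue}\label{sec:small}

From now on, $\E$ and $\Prob$ refer to the images. An assertion holds \emph{with high probability} (w.h.p.) if, for all sufficiently large $n$, it fails with probability at most $C/n$ over the $Z^{(\ell)}$. We condition on the biases. Auxiliary parameters such as $\delta,\eta,t$ are fixed before $n$, and only boundedly many values of them are used.

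We describe a direction by its BNP coordinates $V=(V^{(\ell)},v^{(\ell)})_{\ell\le L+1}$, so that the vanilla increment is $P_1V$. With gates $D^{(\ell)}=\one\{a^{(\ell)}>0\}$ and $\dot h^{(0)}=0$, the chain rule gives
\begin{equation}\label{eq:diff}
\begin{gathered}
\dot a^{(\ell)}(p)=V^{(\ell)}g^{(\ell-1)}[p]+v^{(\ell)}+W^{(\ell)}\big(\dot h^{(\ell-1)}/\sigma^{(\ell-1)}\big)[p],\qquad
\dot h^{(\ell)}_j=D^{(\ell)}_j\dot a^{(\ell)}_j,\\
\dot f=V^{(L+1)}\bar g+v^{(L+1)}+A\big(\dot{\bar h}/\bar\sigma\big).
\end{gathered}
\end{equation}
An omitted pixel argument means $p=0$. All the feature maps and their derivatives are stationary, and their values at $p$ depend only on the $\zeta(p')$ with $|p'-p|\le R:=(L+1)k$. Set
\[
\|V\|_\ell^2=\sum_{i\le\ell}\big(\|V^{(i)}\|_F^2+\|v^{(i)}\|^2\big),\qquad
\|V\|_\circ^2=\|V\|_L^2+\|V^{(L+1)}\|_F^2 .
\]
The rescaling direction $T_{\ell,j}$ of channel $j$ in layer $\ell$ has $\dot a^{(\ell)}_j=a^{(\ell)}_j$, all other $\dot a$ equal to zero, and $\dot f=0$. Modulo $\mathcal T$, every direction is therefore equal to a \emph{reduced} one, meaning one with $\E[\dot a^{(\ell)}_ja^{(\ell)}_j]=0$ for all $\ell,j$.

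\begin{proposition}\label{prop:core}
With high probability, $\Var\dot f\le C\|V\|_\circ^2$ for all $V$, and
$\Var\dot f\ge c\,(m/n)\|V\|_\circ^2$ for all reduced $V$.
\end{proposition}

The lower bound must rule out cancellation among order $n^2$ parameters, for directions that may depend on all the weights. The next lemma does this. It says that the terms multiplying different gates cannot cancel, provided they lie in a space of polynomial dimension that was fixed before the layer was drawn.

\begin{lemma}[Isolation of gates]\label{lem:iso}
Let $\omega$ be a standard Gaussian vector and $I\ni0$ an index set with $|I|\le C$. Let $G_\alpha(\omega)\in\R^{k^2n}$, $\alpha\in I$, be $C$-Lipschitz, with centered entries of unit variance, and suppose $\E\|G_0\pm G_\alpha\|^2\ge cn$ for $\alpha\ne0$. Let $\varphi_1,\dots,\varphi_J$ be functions of $\omega$ with $J\le Cn^3$ and $\|\varphi_i\|_{L^4}\le C$. Independently of these functions, draw a hidden layer $(W,b)$ as in Assumption~\ref{as:weights}, and put $D_{j,\alpha}=\one\{W_jG_\alpha+b_j>0\}$.

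For each $\delta>0$ there are $c_\delta>0$ and events $\mathcal A_j$ with $\Prob(\mathcal A_j)\ge1-\delta$ such that, w.h.p., all linear combinations $F_*,F_{j,\alpha}$ of the $\varphi_i$ satisfy
\[
\E\Big(F_*+\sum_{j,\alpha}D_{j,\alpha}F_{j,\alpha}\Big)^2\ \ge\ c_\delta\sum_j\E\big[\one_{\mathcal A_j}F_{j,0}^2\big]-n^{-5}\,\Xi .
\]
Here $\Xi$ is the sum of the squares of all coefficients in these combinations.
\end{lemma}

Detecting a neuron at its activation boundary is a familiar idea in identifiability \citep{rolnick}. To make it quantitative, we build test functions on the two sides of the boundary whose low-degree Hermite components vanish. Such functions are almost orthogonal to everything in a fixed polynomial-size family. This effect also underlies moment-matching lower bounds for statistical queries \citep{dks}. Only pairwise separation of the patches is required, which lets us handle overlaps and weight sharing.

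The next lemma reduces a pooled sum to boundedly many pixels.

\begin{lemma}[Pooling]\label{lem:pool}
Let $Y(p)=Y(p;\zeta)$ be a translation-equivariant, square-integrable vector field that depends only on the $\zeta(p')$ with $|p'-p|\le R$. Let $\zeta'$ be $\zeta$ with the pixels $|p|\le R$ resampled independently. Then
\[
c\,\E\Big\|\sum_{|p|\le2R}\big(Y(p;\zeta)-Y(p;\zeta')\big)\Big\|^2\le\Var\Big(\frac1{\sqrt{rs}}\sum_pY(p)\Big)\le C\Var Y(0).
\]
\end{lemma}

These two lemmas show that the hypotheses of Lemma~\ref{lem:iso} pass from one layer to the next. Put $\nu_j=\sqrt{rs}\,\bar\sigma_j$.

\begin{lemma}[Regularity]\label{lem:reg}
With high probability, the following hold for all $1\le\ell\le L$ and all $j$.
\begin{enumerate}
\item[(i)] $\|W^{(\ell)}\|\le C$, and every column of $W^{(\ell)}$ has norm at least $c$.
\item[(ii)] $g^{(\ell)}(0)$ is $C$-Lipschitz in $\zeta$, and $\E\|g^{(\ell)}(0)\pm g^{(\ell)}(p)\|^2\ge cn$ for $p\ne0$.
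\item[(iii)] The numbers $\sigma^{(\ell)}_j$, $\E(a_j^{(\ell)})_+$, $\E(a_j^{(\ell)})_-$, $\|a_j^{(\ell)}\|_{L^4}$ and $\nu_j$ lie in $[c,C]$.
\item[(iv)] For each fixed $t>0$, $\Prob(|a_j^{(\ell)}|\le t)\le Ct$, with $C$ independent of $t$.
\end{enumerate}
\end{lemma}

A Lipschitz function of $\zeta$ has bounded covariance. Induction in \eqref{eq:diff} therefore gives
\begin{equation}\label{eq:up}
\E\|\dot h^{(\ell)}\|^2\le\E\|\dot a^{(\ell)}\|^2\le C\|V\|_\ell^2 .
\end{equation}
The last lemma allows us to discard the events $\mathcal A_j$.

\begin{lemma}[Uniform integrability]\label{lem:ui}
For each $\eta>0$ there is $\delta>0$ such that, w.h.p.,
\[
\sum_j\E\big[\one_{\mathcal B_j}(\dot a^{(\ell)}_j)^2\big]\le\eta\|V\|_\ell^2
\]
for all $V$, all $\ell\le L$, and all events $\mathcal B_j$ of probability at most $\delta$. The events may depend on additional randomness.
\end{lemma}

\section{Conclusion}

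The full Hessian accounts for both halves of BN. Frozen statistics give an order-optimal Kronecker-factored preconditioner, which improves on every diagonal one by the number of channels. Differentiated statistics improve on that by the number of pixels. The second gain comes from decoupling the output mean, and centered residuals reproduce it.

The results are local. They concern the square loss, a realizable target, full-batch statistics and fixed preconditioners, and the constants depend on the depth. The input has as many channels as the hidden layers, and the factor $rs$ relies on short-range dependence between pixels. We have not analyzed small-batch noise or convergence from a random initialization, and we report no experiments.

\appendix
\section*{Appendix A. Proof of Theorems}

We use three standard Gaussian facts \citep{blm,janson}. Let $\zeta,\zeta''$ be independent standard Gaussian vectors and $\zeta^\epsilon=\sqrt{1-\epsilon^2}\,\zeta+\epsilon\zeta''$.
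\begin{enumerate}
\item[(G1)] If $F$ is $1$-Lipschitz, then $\Var F\le1$, $\Prob(|F-\E F|>t)\le2e^{-t^2/2}$, and $\E(F(\zeta)-F(\zeta^\epsilon))^2\le2\epsilon^2$.
\item[(G2)] (Hypercontractivity.) $\|\E[F(\zeta^\epsilon)\mid\zeta]\|_{L^t}\le\|F\|_{L^2}$ for $t=1+(1-\epsilon^2)^{-1}$.
\item[(G3)] (Mehler.) Let $\chi,\chi'$ depend only on the orthogonal projections $\Pi w,\Pi'w$ of a standard Gaussian vector $w$. If $\chi$ is orthogonal to all polynomials of degree below $d$, then $|\E\chi\chi'|\le\|\Pi\Pi'\|^d\|\chi\|_{L^2}\|\chi'\|_{L^2}$.
\end{enumerate}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:iso}}]
Constants in this proof may depend on $\delta$. Let $w_j$ be row $j$ of $Z$, and put $u_\alpha=G_\alpha/\sqrt n$ and $t_{j,\alpha}=M_jG_\alpha+b_j$. Then $D_{j,\alpha}$ is the indicator of $t_{j,\alpha}+\tau\langle u_\alpha,w_j\rangle>0$.

By (G1), each of $\|u_\alpha\|$ and $\|u_0\pm u_\alpha\|$ is within $o(1)$ of its root mean square, with probability tending to $1$. Hence, for some $c_0>0$, the event
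\[
\mathcal G=\big\{k/2\le\|u_\alpha\|\le2k\text{ for all }\alpha,\quad \dist(u_\alpha,\R u_0)\ge c_0\text{ for all }\alpha\ne0\big\}
\]
has probability tending to $1$. Also $\E t_{j,0}^2\le C$. We can thus choose $T=T(\delta)$ so that $\mathcal A_j=\mathcal G\cap\{|t_{j,0}|\le T\}$ has probability at least $1-\delta$.

\emph{Step 1: high Hermite components are negligible.}
Let $\mathcal E(\omega)$ be the span of those left singular vectors of $[u_\alpha]_{\alpha\in I}$ whose singular values are at least $n^{-1/8}$. Let $\Pi_\omega$ be the projection onto it. Call a function $\chi(\omega,w)$ \emph{admissible} if $|\chi|\le C$ and, for every $\omega$, it depends on $w$ only through $\Pi_\omega w$ and is orthogonal to all polynomials in $w$ of degree below $120$. We claim that, for admissible $\chi$ and every $F(\omega)$,
\begin{equation}\label{eq:negl}
\E_w\big(\E_\omega[\chi F]\big)^2\le Cn^{-30}\|F\|_{L^2}^2 .
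\end{equation}
Let $\omega'$ be an independent copy of $\omega$. A unit vector of $\mathcal E(\omega)$ is a combination of the $u_\alpha$ with coefficient norm at most $n^{1/8}$. Therefore
\[
\rho:=\|\Pi_\omega\Pi_{\omega'}\|\le Cn^{1/4}\max_{\alpha,\beta}|\langle u_\alpha(\omega),u_\beta(\omega')\rangle| .
\]
Given $\omega'$, each inner product is centered and $Cn^{-1/2}\|u_\beta(\omega')\|$-Lipschitz in $\omega$. By (G1), $\|\rho\|_{L^{240}}\le Cn^{-1/4}$. By (G3), the left side of \eqref{eq:negl} is at most $C\,\E[|F(\omega)F(\omega')|\rho^{120}]$. The Cauchy--Schwarz inequality now gives \eqref{eq:negl}.

\emph{Step 2: test functions.}
Fix $j$ and $\omega\in\mathcal A_j$. On $\mathcal E(\omega)$, which has dimension at most $|I|$, define the affine functions $\tilde a_\alpha(y)=t_{j,\alpha}+\tau\langle\Pi_\omega u_\alpha,y\rangle$. Note that $\|u_\alpha-\Pi_\omega u_\alpha\|\le n^{-1/8}$.

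The hyperplane $\{\tilde a_0=0\}$ contains a point of norm at most $C$. On this hyperplane, each $\tilde a_\alpha$ with $\alpha\ne0$ has gradient of norm at least $c$. The slab $\{|\tilde a_\alpha|\le t\}$ thus occupies at most a fraction $Ct$ of the unit ball of the hyperplane around that point. For a small constant $t$, some point $y_0$ of this ball lies outside all the slabs. Moving slightly away from $y_0$ on each side of the hyperplane gives two balls $B_+,B_-\subset\mathcal E(\omega)$ of radius $c$, within distance $C$ of the origin, such that
\begin{itemize}
\item $\pm\tilde a_0\ge c$ on $B_\pm$;
\item for $\alpha\ne0$, the function $\tilde a_\alpha$ has constant sign and modulus at least $c$ on $B_+\cup B_-$.
\end{itemize}
The centers can be taken measurable in $\omega$, by a first choice from a countable dense set.

Let $\gamma$ be the standard Gaussian measure on $\mathcal E(\omega)$. On polynomials of degree below $120$, the norms of $L^2(\gamma)$, $L^2(B_\pm,\gamma)$ and $L^\infty(B_\pm)$ are equivalent. The constants are uniform, because the dimension, the radius and the center range over compact sets. By the Riesz representation theorem there are polynomials $\pi_\pm$ of degree below $120$, bounded by $C$ on $B_\pm$, such that
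\[
\int_{B_\pm}\pi_\pm\,\pi\,d\gamma=\int\pi\,d\gamma\qquad\text{for all polynomials $\pi$ of degree below }120 .
\]
Put $\chi_\pm(\omega,w)=(\pi_\pm\one_{B_\pm})(\Pi_\omega w)$ for $\omega\in\mathcal A_j$, and $\chi_\pm=0$ otherwise. Then $\chi_\pm-\one_{\mathcal A_j}$ are admissible, and so is their difference $\psi_j=\chi_+-\chi_-$. Moreover, $\psi_j^2\le C\one_{\mathcal A_j}$. We evaluate these functions at $w=w_j$.

For each $\omega$, outside a set of $w_j$ of probability $Ce^{-cn^{1/4}}$, the numbers $\tau|\langle u_\alpha-\Pi_\omega u_\alpha,w_j\rangle|$ are smaller than the margins above. Outside that set we have $\psi_jD_{j,0}=\chi_+$. For $\alpha\ne0$, the product $\psi_jD_{j,\alpha}$ equals either $\psi_j$ or $0$, with the alternative determined by $\omega$ alone. Hence $\psi_jD_{j,0}-\one_{\mathcal A_j}$ and $\psi_jD_{j,\alpha}$ are admissible up to bounded errors supported on that set. They too satisfy \eqref{eq:negl}.

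\emph{Step 3: conclusion.}
Consider the numbers $\E[\chi\varphi_i\varphi_{i'}]$, where $\chi$ is one of
\[
\psi_j,\qquad \psi_jD_{j,0}-\one_{\mathcal A_j},\qquad \psi_jD_{j',\alpha}\quad\big((j',\alpha)\ne(j,0)\big),\qquad \psi_j\psi_{j'}\quad(j'\ne j).
\]
There are at most $Cn^8$ of them. Each has second moment at most $Cn^{-30}$ over $Z$, by \eqref{eq:negl}. When $j'\ne j$, this follows by conditioning on $w_{j'}$ and absorbing the bounded factor $D_{j',\alpha}$ or $\psi_{j'}$ into $F$. By Markov's inequality, w.h.p.\ all these numbers have modulus at most $n^{-10}$.

Let $Y=F_*+\sum D_{j,\alpha}F_{j,\alpha}$, $\Psi=\sum_j\psi_jF_{j,0}$ and $\Gamma=\sum_j\E[\one_{\mathcal A_j}F_{j,0}^2]$. There are at most $Cn^4$ coefficients, so the square of the sum of their moduli is at most $Cn^4\Xi$. Expanding the products gives
\[
\E[Y\Psi]\ge\Gamma-Cn^{-6}\Xi,\qquad \E\Psi^2\le C_1\Gamma+Cn^{-6}\Xi ,
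\]
with $C_1\ge1$. The lemma follows from $\E Y^2\ge2C_1^{-1}\E[Y\Psi]-C_1^{-2}\E\Psi^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pool}}]
Each $Y(p)$ is independent of all but boundedly many $Y(p')$, which gives the upper bound.

For the lower bound, take a maximal set of centers at mutual distance greater than $4R$. It has at least $rs/(8R+1)^2$ elements. Condition on $\zeta$ outside the balls of radius $R$ around the centers. Up to a constant, $\sum_pY(p)$ is then the sum over centers $p_0$ of the independent vectors $\sum_{|p-p_0|\le2R}Y(p)$. By stationarity, the expected conditional variance of each is half of the expectation on the left side of the lemma. The variance is at least the expected conditional variance.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:reg}}]
For (i), we have $\|Z^{(\ell)}\|\le C\sqrt n$ with probability $1-e^{-cn}$. A column of $W^{(\ell)}$ has distance at least $\tau/2$ from the span of the same column of $M^{(\ell)}$, also with probability $1-e^{-cn}$.

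Statement (ii) holds for $\ell=0$ by Assumption~\ref{as:data}. Suppose it holds for $\ell-1$, condition on the lower layers, and drop the superscript $\ell$. The vector $a(0)$ is $C$-Lipschitz in $\zeta$ and has mean $b$. This gives the upper bounds in (iii), with Lemma~\ref{lem:pool} for $\nu_j$.

For (iv), take a $1/t$-Lipschitz function $\chi$ with $\one_{[-t,t]}\le\chi\le\one_{[-2t,2t]}$. Since $G=g^{(\ell-1)}[0]$ is centered with bounded covariance, $\E\chi(a_j)$ is a $C/(t\sqrt n)$-Lipschitz function of row $j$ of $Z$. Given $\zeta$, the variable $a_j$ is Gaussian with variance $\tau^2\|G\|^2/n$. The mean of $\E\chi(a_j)$ over $Z$ is therefore at most $Ct+\Prob(\|G\|<k\sqrt n/2)\le Ct+C/n$. Now (G1) and a union bound over $j$ give (iv).

By (iv), $\E[\one_{\mathcal A}a_j^2]\ge c$ for every event $\mathcal A$ of probability at least $3/4$. Apply Lemma~\ref{lem:iso} with $\delta=1/4$, with $I=\{0\}$ or $I=\{0,p\}$ for $0<|p|\le2R$, and with $G_\alpha=g^{(\ell-1)}[\alpha]$. Take the $\varphi_i$ to be $1$ and the entries of the $G_\alpha$. Since $h_j=D_ja_j$ and $(a_j)_-=D_ja_j-a_j$, we obtain
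\[
\Var h_j\ge c,\qquad \E(a_j)_-^2\ge c,\qquad \Var\big(h_j(0)\pm h_j(p)\big)\ge c .
\]
For $|p|>2R$, the last bound follows from independence. This proves (ii) and $\sigma_j\ge c$. The bounds on $\E(a_j)_\pm$ follow from $\E X\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}$ for $X\ge0$.

Finally, let $\ell=L$ and $\omega=(\zeta,\zeta')$ as in Lemma~\ref{lem:pool}, viewed as a function of one standard Gaussian vector. Use the \emph{doubled family}
\begin{equation}\label{eq:doubled}
g^{(L-1)}[p](\zeta),\quad g^{(L-1)}[p](\zeta'),\qquad |p|\le2R,
\end{equation}
with $G_0=g^{(L-1)}[0](\zeta)$. This family satisfies the hypotheses of Lemma~\ref{lem:iso}, by (ii) and because $G_0$ is independent of $\zeta'$. Lemma~\ref{lem:pool} with $Y=h_j$, followed by Lemma~\ref{lem:iso}, gives $\nu_j\ge c$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ui}}]
Let $(U_\ell)$ be the assertion of the lemma for layer $\ell$. Let $(S_\ell)$ be the following assertion: for each $\eta>0$ and each sufficiently small fixed $\epsilon>0$, w.h.p.,
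\[
\E\|\dot a^{(\ell)}(\zeta)-\dot a^{(\ell)}(\zeta^\epsilon)\|^2\le\eta\|V\|_\ell^2\qquad\text{for all }V .
\]

We first show that $(S_\ell)$ implies $(U_\ell)$. Put $F_j=\E[\dot a_j^{(\ell)}(\zeta^\epsilon)\mid\zeta]$. By Jensen's inequality, $\sum_j\E(\dot a^{(\ell)}_j-F_j)^2\le\eta\|V\|_\ell^2$. By (G2), H\"older's inequality and \eqref{eq:up},
\[
\sum_j\E[\one_{\mathcal B_j}F_j^2]\le\delta^{1-2/t}\sum_j\|F_j\|_{L^t}^2\le C\delta^{1-2/t}\|V\|_\ell^2 ,
\]
where $t>2$ depends only on $\epsilon$. Taking $\delta$ small gives $(U_\ell)$ with $3\eta$ in place of $\eta$.

We now prove $(S_\ell)$ by induction. When $\zeta$ is replaced by $\zeta^\epsilon$, the term $V^{(\ell)}g^{(\ell-1)}[0]$ of \eqref{eq:diff} changes by at most $C\epsilon^2\|V^{(\ell)}\|_F^2$ in mean square, by (G1). This proves $(S_1)$. For $\ell>1$ we must also bound the change in $\dot h^{(\ell-1)}$. In layer $\ell-1$,
\[
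|\dot h_j(\zeta)-\dot h_j(\zeta^\epsilon)|\le|\dot a_j(\zeta)-\dot a_j(\zeta^\epsilon)|+\one_{\mathcal B_j}|\dot a_j(\zeta)|,\qquad \mathcal B_j=\{D_j(\zeta)\ne D_j(\zeta^\epsilon)\}.
\]
Lemma~\ref{lem:reg}(iv) and (G1) give
\[
\Prob(\mathcal B_j)\le\Prob(|a_j|\le\sqrt\epsilon)+\Prob(|a_j(\zeta)-a_j(\zeta^\epsilon)|\ge\sqrt\epsilon)\le C\sqrt\epsilon .
\]
The two terms are thus controlled by $(S_{\ell-1})$ and $(U_{\ell-1})$. Since $\|W^{(\ell)}\|\le C$ and $\sigma_j^{(\ell-1)}\ge c$, we obtain $(S_\ell)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:core}}]
By \eqref{eq:diff}, up to a vector that does not depend on the image, $\dot f$ equals $(rs)^{-1/2}\sum_pY(p)$, where
\begin{equation}\label{eq:top}
Y_i(p)=\sum_j\frac{D_j^{(L)}(p)}{\nu_j}\Big(A_{ij}\dot a^{(L)}_j(p)+V^{(L+1)}_{ij}a^{(L)}_j(p)\Big).
\end{equation}
The upper bound follows from Lemma~\ref{lem:pool}, \eqref{eq:up} and $\|\Cov(h^{(L)})\|\le C$.

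For the lower bound, we prove by induction that, for all reduced $V$,
\begin{equation}\label{eq:ind}
\E\|\dot a^{(\ell)}\|^2\ge c\|V\|_\ell^2 .
\end{equation}
For $\ell=1$ this follows from $\E x=0$ and $\Cov(x)\succeq B^{-1}I$. Assume \eqref{eq:ind} for some $\ell\le L$, and omit the superscript $\ell$ on $a,\dot a,D,\mu,\sigma$.

\emph{Step 1: a weighted estimate.}
Let $X,X'$ be matrices of equal size with $n$ columns, and suppose $\|X_{\cdot j}\|^2\asymp\lambda$ for all $j$. We claim that, if $\delta$ is a small enough constant and $\Prob(\mathcal A_j)\ge1-\delta$, then
\begin{equation}\label{eq:weighted}
\sum_{i,j}\E\big[\one_{\mathcal A_j}(X_{ij}\dot a_j+X'_{ij}a_j)^2\big]\ge c\big(\lambda\|V\|_\ell^2+\|X'\|_F^2\big).
\end{equation}
Without the indicators, the cross terms vanish because $V$ is reduced, and the bound follows from \eqref{eq:ind} and $\E a_j^2\ge c$. The complements of the $\mathcal A_j$ contribute at most $C\lambda\eta\|V\|_\ell^2+C\sqrt\delta\,\|X'\|_F^2$, by Lemma~\ref{lem:ui} and $\|a_j\|_{L^4}\le C$. Choosing first $\eta$ and then $\delta$ proves the claim. By stationarity it holds at every pixel.

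\emph{Step 2: the functions $\varphi_i$.}
We apply Lemma~\ref{lem:iso} to layer $\ell$, with a bounded family of patches $G_\alpha$ of $g^{(\ell-1)}$. As the $\varphi_i$ we take $1$, the entries of the $G_\alpha$, and the entries of the corresponding patches of $\dot h^{(\ell-1)}/\sigma^{(\ell-1)}$ as $V$ ranges over the coordinate directions of the layers below $\ell$.

There are at most $Cn^3$ such functions, and none depends on $Z^{(\ell)}$. By \eqref{eq:diff}, each is bounded by $C$ times $1$ plus a sum of boundedly many moduli of entries of lower feature maps $g$. Their $L^4$ norms are thus bounded. Again by \eqref{eq:diff}, $a_j$ and $\dot a_j$ at the relevant pixels are linear combinations of the $\varphi_i$. The squared coefficient norms are at most $C$ and $C\|V\|_\ell^2$, respectively. The coefficients depend on $Z^{(\ell)}$, which is allowed because Lemma~\ref{lem:iso} holds for all coefficients simultaneously.

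\emph{Step 3: hidden layers.}
If $\ell<L$, then
\[
\dot a_i^{(\ell+1)}=\sum_{o\in K}\sum_j\frac{D_j(o)}{\sigma_j}\Big(W^{(\ell+1)}_{i,(j,o)}\dot a_j(o)+V^{(\ell+1)}_{i,(j,o)}a_j(o)\Big)+v_i^{(\ell+1)}-V_i^{(\ell+1)}(\mu/\sigma).
\]
Apply Lemma~\ref{lem:iso} with the patches $g^{(\ell-1)}[o]$, $o\in K$, distinguishing each offset in turn. Sum over $i$ and average over the offsets. The values of $\Xi$ sum to at most $Cn\|V\|_{\ell+1}^2$. By Lemma~\ref{lem:reg}(i) we may use \eqref{eq:weighted} with $\lambda=1$, and we get
\[
\E\|\dot a^{(\ell+1)}\|^2\ge c\big(\|V\|_\ell^2+\|V^{(\ell+1)}\|_F^2\big)-Cn^{-4}\|V\|_{\ell+1}^2 .
\]
Taking means in \eqref{eq:diff} gives $\|v^{(\ell+1)}\|^2\le2\E\|\dot a^{(\ell+1)}\|^2+C\|V\|_\ell^2$. The two inequalities together yield \eqref{eq:ind} for $\ell+1$.

\emph{Step 4: the pooled output.}
If $\ell=L$, apply the lower bound of Lemma~\ref{lem:pool} to \eqref{eq:top}. Each coordinate of the resulting difference has the form in Lemma~\ref{lem:iso} for the doubled family \eqref{eq:doubled}. Sum over the coordinates and use \eqref{eq:weighted} with $X=A$, $X'=V^{(L+1)}$ and $\lambda=m/n$. This gives
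\[
\Var\dot f\ge c\Big(\frac mn\|V\|_L^2+\|V^{(L+1)}\|_F^2\Big)-Cn^{-4}\|V\|_\circ^2 .
\]
Since $1/n\le m/n\le1$, the proposition follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
We work on the event of Proposition~\ref{prop:core} and Lemma~\ref{lem:reg}. Recall that $\lambda^*_{\min}$ is the minimum of the quadratic form divided by the squared distance to the null space.

\emph{Part (a).}
If $V$ is reduced and $\E\|\dot f\|^2=0$, then $\|V\|_\circ=0$ by Proposition~\ref{prop:core}. Then also $v^{(L+1)}=\E\dot f=0$. So the null space of $\HH$ is $\mathcal T$. Likewise, the null space of $\HH_c$ is the sum of $\mathcal T$ and the output bias directions.

\emph{A trace bound.}
Let $P$ be invertible and let $\mathcal U$ be a subspace of dimension $u>Ln+m$. The vectors of $\mathcal U$ that have $\E\dot f=0$ and are orthogonal to the null space of $P^T\HH P$ form a subspace of dimension at least $u-Ln-m$. On it the two forms $P^T\HH P$ and $P^T\HH_cP$ agree. Hence
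\begin{equation}\label{eq:trace}
\lambda^*_{\min}(P^T\HH P)\le\frac{\tr_{\mathcal U}(P^T\HH_cP)}{u-Ln-m},
\end{equation}
where $\tr_{\mathcal U}$ is the trace of the form restricted to $\mathcal U$. The same bound holds for $\lambda^*_{\min}(P^T\HH_cP)$, since that form has nullity $Ln+m$.

By \eqref{eq:top} and Lemma~\ref{lem:pool}, each coordinate direction of $(v^{(L)},V^{(L)})$ has $\Var\dot f\le Cm/n$. Consequently,
\begin{equation}\label{eq:traceL}
\text{the layer $L$ block of }P_1^T\HH_cP_1\text{ has trace at most }Cmn .
\end{equation}

\emph{Part (e).}
Proposition~\ref{prop:core} gives $\lambda_{\max}\le C$ and $\lambda^*_{\min}\ge cm/n$. A coordinate direction of $V^{(L+1)}$ has $\Var\dot f=1$, so $\lambda_{\max}\ge1$. The bounds \eqref{eq:trace} and \eqref{eq:traceL} give $\lambda^*_{\min}\le Cm/n$.

\emph{Part (d).}
Let $\tilde V$ be a direction in the BN parameters and let $V$ be the induced direction in BNP coordinates. The two agree in layer $1$. Differentiating \eqref{eq:bn} gives, for $1\le\ell<L$,
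\[
V^{(\ell+1)}=\tilde V^{(\ell+1)}-W^{(\ell+1)}\diag(\dot\sigma^{(\ell)}/\sigma^{(\ell)}),\qquad
v^{(\ell+1)}=\tilde v^{(\ell+1)}-W^{(\ell+1)}(\dot\mu^{(\ell)}/\sigma^{(\ell)}),
\]
and
\[
V^{(L+1)}=\tilde V^{(L+1)}-A\diag(\dot{\bar\sigma}/\bar\sigma),\qquad \E\dot f=\tilde v^{(L+1)} .
\]
We have $\dot\mu_j=\E\dot h_j$ and $\dot\sigma_j=\E[g_j\dot h_j]$, and similarly for the pooled statistics. Therefore, by \eqref{eq:up} and Lemma~\ref{lem:pool},
\begin{equation}\label{eq:stats}
\|\dot\mu^{(\ell)}\|^2+\|\dot\sigma^{(\ell)}\|^2\le\E\|\dot h^{(\ell)}\|^2\le C\|V\|_\ell^2,\qquad
\|\dot{\bar\sigma}/\bar\sigma\|^2\le\Var(\dot{\bar h}/\bar\sigma)\le C\|V\|_L^2 .
\end{equation}
With the output bias left out, $\tilde V\mapsto V$ is thus a block triangular map with identity diagonal blocks and bounded off-diagonal blocks. It is bounded and has a bounded inverse. By \eqref{eq:split}, the form of $\HH_{\rm BN}$ is $\Var\dot f+\|\tilde v^{(L+1)}\|^2$. So $\HH_{\rm BN}$ is the direct sum of $I_m$ and a bounded congruence of the form in part (e). The eigenvalue bounds proved there give (d).

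\emph{Upper bounds in (b) and (c).}
Since $\E\dot f=v^{(L+1)}+A(\E\dot h^{(L)}/\bar\sigma)$ and $\bar\sigma_j\asymp(rs)^{-1/2}$,
\begin{equation}\label{eq:formup}
\E\|\dot f\|^2\le C\big(rs\|V\|_L^2+\|V^{(L+1)}\|_F^2+\|v^{(L+1)}\|^2\big).
\end{equation}
Given a reduced $V$, add to it $\sum_jt_jT_{L,j}$ with $t_j=-\E\dot h_j^{(L)}/\mu^{(L)}_j$. By Lemma~\ref{lem:reg}(iii) and \eqref{eq:up}, $\|t\|\le C\|V\|_L$. Apart from the output bias, $T_{L,j}$ consists of row $j$ of $[b^{(L)},W^{(L)}]$ and the negative of column $j$ of $A$. The new direction $V'$ therefore has $\|V'\|_\circ\le C\|V\|_\circ$. It also has $\E\dot h^{(L)}=0$, so its output bias component equals $\E\dot f$. By Proposition~\ref{prop:core}, every direction is thus equal modulo $\mathcal T$ to some $V'$ with
\begin{equation}\label{eq:formlow}
\|V'\|^2\le C(n/m)\,\E\|\dot f\|^2 .
\end{equation}

In the coordinates of $P_q$, the squared norm of $V$ is $q^2\|V\|_L^2+\|V^{(L+1)}\|_F^2+\|v^{(L+1)}\|^2$. For $1\le q^2\le rs$, the bounds \eqref{eq:formup} and \eqref{eq:formlow} give $\lambda_{\max}\le Crs/q^2$ and $\lambda^*_{\min}\ge cm/(nq^2)$. This is the upper bound in (c).

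For (b), take the diagonal $P$ in whose coordinates a vanilla increment $(\Delta W^{(\ell)},\Delta b^{(\ell)})_\ell$ has squared norm
\[
\mathcal N=rs\sum_{\ell\le L}\big(\|\Delta W^{(\ell)}\|_F^2+\|\Delta b^{(\ell)}\|^2/n\big)+\|\Delta W^{(L+1)}\|_F^2+\|\Delta b^{(L+1)}\|^2/n .
\]
All mean vectors have norm at most $C\sqrt n$. Hence \eqref{eq:convert} gives $\mathcal N\le Crs\|V\|^2$, and together with \eqref{eq:formup} it gives $\E\|\dot f\|^2\le Cn\mathcal N$. By \eqref{eq:formlow}, $\kappa^*\le Crs\,n^2/m$.

\emph{Lower bound in (b).}
Let $\dot f_{ji}$ be the derivative of $f$ in the entry of $\widehat W^{(L)}$ that connects channel $i$, at offset $0$, to channel $j$. With $D_j=D_j^{(L)}$ and $h=h^{(L-1)}$,
\[
\dot f_{ji}=\frac{A_{\cdot j}}{\nu_j\sqrt{rs}}\sum_pD_j(p)h_i(p).
\]
Thus $\Var\dot f_{ji}\le Cm/n$ and $\|\E\dot f_{ji}\|^2\ge c\,rs\,(m/n)(\E[D_jh_i])^2$. We have
\[
\E[D_jh_i]=\E D_j\,\E h_i+\Cov(D_j,h_i).
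\]
The first term is at least $c$, by Lemma~\ref{lem:reg}(iii) for layers $L$ and $L-1\ge1$. Also $\sum_i\Cov(D_j,h_i)^2\le\|\Cov(h)\|\le C$. So $\E[D_jh_i]\ge c$ on a set $\mathcal I$ of at least $n^2/2$ pairs $(j,i)$.

Let $\Sigma$ be the sum of the squared diagonal entries of $P$ over $\mathcal I$. The linear map from preconditioned coordinates to $\E\dot f$ has rank at most $m$. Its squared spectral norm is therefore at least $1/m$ times its squared Frobenius norm, which gives $\lambda_{\max}\ge c\,rs\,\Sigma/n$. By \eqref{eq:trace} with the coordinates in $\mathcal I$, $\lambda^*_{\min}\le Cm\Sigma/n^3$. The ratio is at least $c\,rs\,n^2/m$.

\emph{Lower bound in (c).}
The map \eqref{eq:convert} acts on $[b,W]$ by right multiplication. In BNP coordinates, the Kronecker block of layer $L$ therefore still has the form $[v^{(L)},V^{(L)}]=Q_1XQ_2^T$. Here $Q_1$ is invertible, and $Q_2$ has $k^2n+1$ rows and at least $k^2n$ columns, which are linearly independent.

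Let $u=\lceil\delta n\rceil$ for a small constant $\delta$, and let $\rho_1,\rho_2$ be the $u$th smallest nonzero singular values of $Q_1,Q_2$. Let $\mathcal U$ be the span of the $u^2$ outer products of right singular vectors that belong to the $u$ smallest of these singular values. The block maps this orthonormal basis to orthogonal matrices of Frobenius norm at most $\rho_1\rho_2$. By \eqref{eq:trace} and \eqref{eq:traceL},
\begin{equation}\label{eq:kronlow}
\lambda^*_{\min}\le C\delta^{-2}\rho_1^2\rho_2^2\,m/n .
\end{equation}

There are orthogonal projections $\Pi_1,\Pi_2$ of rank at most $u+1$ with $Q_iQ_i^T\succeq\rho_i^2(I-\Pi_i)$. For each output $i$, let $S_i=\diag(A_{ij}/\nu_j)_j$, and define
\[
\Theta_i=S_i\,\E\big[D^{(L)}\,(1,\ g^{(L-1)}[0]^T)\big],\qquad \Omega_i=S_i\,[0,\ W^{(L)}].
\]
For a direction supported in layer $L$, we have $\E\dot f_i=\sqrt{rs}\,\langle\Theta_i,[v^{(L)},V^{(L)}]\rangle$. The rank argument used for (b) gives
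\begin{equation}\label{eq:kronup}
\lambda_{\max}\ge\frac{rs}m\sum_i\|Q_1^T\Theta_iQ_2\|_F^2\ge\frac{rs}m\,\rho_1^2\rho_2^2\sum_i\|(I-\Pi_1)\Theta_i(I-\Pi_2)\|_F^2 .
\end{equation}
It remains to show that the last sum is at least $cm$.

We have $\sum_iS_i^2\asymp(m/n)I$. The rows of the expectation defining $\Theta_i$ have norm at most $C$, because $g^{(L-1)}[0]$ has bounded covariance. Hence $\sum_i\|\Theta_i\|_F^2\le Cm$, and also $\sum_i\|\Omega_i\|_F^2\le Cm$. By Lemma~\ref{lem:reg}(iii), in layer $L$,
\[
\Cov(D_j,a_j)=\Prob(a_j\le0)\,\E(a_j)_++\Prob(a_j>0)\,\E(a_j)_-\ge c .
\]
Consequently,
\[
\sum_i\langle\Theta_i,\Omega_i\rangle=\sum_j\frac{\|A_{\cdot j}\|^2}{\nu_j^2}\Cov(D_j,a_j)\ge cm .
\]
On the other hand, since $\|W^{(L)}\|\le C$,
\[
\sum_i\|\Pi_1\Omega_i\|_F^2\le C\sum_i\|\Pi_1S_i\|_F^2\le C\delta m,\qquad
\sum_i\|\Omega_i\Pi_2\|_F^2\le C\frac mn\big\|[0,W^{(L)}]\Pi_2\big\|_F^2\le C\delta m .
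\]
Therefore
\[
\sum_i\big\langle(I-\Pi_1)\Theta_i(I-\Pi_2),\,\Omega_i\big\rangle\ge(c-C\sqrt\delta)\,m .
\]
Fix $\delta$ so that the right side is at least $cm/2$. By the Cauchy--Schwarz inequality, the last sum in \eqref{eq:kronup} is at least $c'm$. Dividing \eqref{eq:kronup} by \eqref{eq:kronlow} gives $\kappa^*\ge c\,rs\,n/m$. This applies in particular to every $P_q$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sample}}]
Condition on weights for which the preceding results hold. Write $\E_N$ for the training average and put $t=\log n$. We use two inequalities for random matrices with at most $n^3$ rows and columns. For independent centered $X_i$,
\begin{equation}\label{eq:smooth}
\Big\|\sum_iX_i\Big\|_{L^t}^2\le Ct\sum_i\|X_i\|_{L^t}^2 .
\end{equation}
This is the martingale inequality of \citet{ricard} in the Schatten $t$-norm, which is equivalent to the spectral norm for these dimensions. For independent copies $X_1,\dots,X_N$ of $X$ with $\|\E X^TX\|\le C$, the inequality of \citet{rudelson}, in its matrix form \citep{cgt}, gives
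\begin{equation}\label{eq:rud}
\E\big\|\E_NX^TX-\E X^TX\big\|\le C(\sqrt\gamma+\gamma),\qquad \gamma=\frac{\log n}N\,\E\max_i\|X_i\|^2 .
\end{equation}
Note that $\E\max_i\|X_i\|^2\le N^{2/t}\|X\|_{L^t}^2$ and that $N^{2/t-1}$ decreases in $N$. For $N\ge(n^2/m)\log^3n$, it follows that $\gamma\le C/\log n$ whenever
\begin{equation}\label{eq:cond}
\|X\|_{L^t}^2\le C(n^2/m)\log n .
\end{equation}

\emph{The Hessians.}
The linear map $V\mapsto Y(p)$ in \eqref{eq:top} has norm at most $C$ times $1$ plus a sum of boundedly many norms $\|g^{(\ell)}(p')\|$ and $\|h^{(L)}(p)\|$. By (G1), its $L^t$ norm is at most $C\sqrt n$. Split $\Lambda$ into boundedly many classes of pixels at mutual distance greater than $2R$, and apply \eqref{eq:smooth} to each class. This shows that the matrix of $V\mapsto\dot f-\E\dot f$ has squared $L^t$ norm at most $Cn\log n$.

Let $X_0$ be the matrix of $(V,z)\mapsto\dot f-\E\dot f+z$, where $z\in\R^m$. By Proposition~\ref{prop:core}, the nonzero eigenvalues of $\E X_0^TX_0$ are at least $cm/n$. Almost surely, $X_0$ vanishes on the null space of $\E X_0^TX_0$. Multiply $X_0$ on the right by the pseudo-inverse square root of $\E X_0^TX_0$. The product satisfies \eqref{eq:cond}. By \eqref{eq:rud} and Markov's inequality, with probability tending to $1$,
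\[
\tfrac12\E X_0^TX_0\preceq\E_NX_0^TX_0\preceq2\,\E X_0^TX_0 .
\]
Setting $z=\E\dot f$ shows that the empirical $\HH$ lies between $\HH/2$ and $2\HH$. Minimizing over $z$ shows the same for $\HH_c$. This transfers (a), and it transfers the bounds for all preconditioners simultaneously.

\emph{The statistics.}
Apply \eqref{eq:rud} to the rows $X=(1,g^{(\ell)}(p)^T)$ and $X=(1,\bar g^T)$, and to the matrix $X$ of $V\mapsto(\dot{\bar h}-\E\dot{\bar h})/\bar\sigma$. Each has $\|\E X^TX\|\le C$. Each also has $\|X\|_{L^t}^2\le Cn\log n$, by the argument just given, so \eqref{eq:cond} holds. For the first, average the resulting bound over $p$ using the triangle inequality.

With probability tending to $1$, the empirical statistics $\mu_N,\sigma_N$ of every layer, including the pooled one, then satisfy
\[
\|(\mu_N-\mu)/\sigma\|=o(1),\qquad \max_j|\sigma_{N,j}/\sigma_j-1|=o(1).
\]
The empirical and population BNP coordinates thus differ, within each layer, by a bounded map with bounded inverse. This proves the statements about BNP in (c) and (e). The BN weight matrices that represent $\theta^*$ are $W\diag(\sigma_N/\sigma)$, and they remain bounded.

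On the same event, the second moment matrices of the patches of $g^{(\ell)}$, averaged over pixels and training images, are bounded. So \eqref{eq:up} holds for these averages. The third choice of $X$ bounds the empirical variance of $\dot{\bar h}/\bar\sigma$ by $C\|V\|_L^2$. Hence \eqref{eq:stats} holds for the empirical statistics, and the proof of (d) applies unchanged.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem[Bombari et~al.(2022)]{bombari}
S.~Bombari, M.~H. Amani, and M.~Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. \emph{NeurIPS}, 2022.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chen et~al.(2012)]{cgt}
R.~Y. Chen, A.~Gittens, and J.~A. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. \emph{Information and Inference}, 1, 2012.

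\bibitem[Dai and Heckel(2019)]{dai}
Z.~Dai and R.~Heckel. Channel normalization in convolutional neural network avoids vanishing gradients. arXiv:1907.09539, 2019.

\bibitem[Desjardins et~al.(2015)]{desjardins}
G.~Desjardins, K.~Simonyan, R.~Pascanu, and K.~Kavukcuoglu. Natural neural networks. \emph{NeurIPS}, 2015.

\bibitem[Diakonikolas et~al.(2017)]{dks}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.

\bibitem[Grillo and Mont\'ufar(2026)]{grillo}
M.~Grillo and G.~Mont\'ufar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

\bibitem[Grosse and Martens(2016)]{grosse}
R.~Grosse and J.~Martens. A Kronecker-factored approximate Fisher matrix for convolution layers. \emph{ICML}, 2016.

\bibitem[Gupta et~al.(2018)]{gupta}
V.~Gupta, T.~Koren, and Y.~Singer. Shampoo: preconditioned stochastic tensor optimization. \emph{ICML}, 2018.

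\bibitem[Ioffe and Szegedy(2015)]{ioffe}
S.~Ioffe and C.~Szegedy. Batch normalization: accelerating deep network training by reducing internal covariate shift. \emph{ICML}, 2015.

\bibitem[Janson(1997)]{janson}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Karakida et~al.(2019)]{karakida}
R.~Karakida, S.~Akaho, and S.~Amari. The normalization method for alleviating pathological sharpness in wide neural networks. \emph{NeurIPS}, 2019.

\bibitem[Lange et~al.(2022)]{lange}
S.~Lange, K.~Helfrich, and Q.~Ye. Batch normalization preconditioning for neural network training. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2108.01110.

\bibitem[LeCun et~al.(1991)]{lecun}
Y.~LeCun, I.~Kanter, and S.~A. Solla. Eigenvalues of covariance matrices: application to neural-network learning. \emph{Physical Review Letters}, 66, 1991.

\bibitem[Ricard and Xu(2016)]{ricard}
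\'E.~Ricard and Q.~Xu. A noncommutative martingale convexity inequality. \emph{Annals of Probability}, 44, 2016.

\bibitem[Rolnick and Kording(2020)]{rolnick}
D.~Rolnick and K.~Kording. Reverse-engineering deep ReLU networks. \emph{ICML}, 2020.

\bibitem[Rudelson(1999)]{rudelson}
M.~Rudelson. Random vectors in the isotropic position. \emph{Journal of Functional Analysis}, 164, 1999.

\bibitem[Safran et~al.(2021)]{safran}
I.~Safran, G.~Yehudai, and O.~Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. \emph{COLT}, 2021.

\bibitem[Sankar et~al.(2006)]{sankar}
A.~Sankar, D.~A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 28, 2006.

\bibitem[Santurkar et~al.(2018)]{santurkar}
S.~Santurkar, D.~Tsipras, A.~Ilyas, and A.~Madry. How does batch normalization help optimization? \emph{NeurIPS}, 2018.

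\bibitem[Schraudolph(1998)]{schraudolph}
N.~N. Schraudolph. Centering neural network gradient factors. In \emph{Neural Networks: Tricks of the Trade}. Springer, 1998.

\bibitem[Ye(2024)]{ye}
Q.~Ye. Preconditioning for accelerated gradient descent optimization and regularization. arXiv:2410.00232, 2024.

\bibitem[Zhao et~al.(2024)]{zhao}
J.~Zhao, S.~P. Singh, and A.~Lucchi. Theoretical characterisation of the Gauss-Newton conditioning in neural networks. \emph{NeurIPS}, 2024.

\bibitem[Zhong et~al.(2017)]{zhong}
K.~Zhong, Z.~Song, and I.~S. Dhillon. Learning non-overlapping convolutional neural networks with multiple kernels. arXiv:1711.03440, 2017.

\end{thebibliography}

\end{document}
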